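# Simplex Bounds for Voronoi Tessellations in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tessellating a latent space raises the question of how small and how round Voronoi regions can be. Conway and Sloane conjectured in 1985 that no tessellation has lower energy than an ideal one built from regular simplices. We prove three bounds of this type for periodic point sets with arbitrarily many points per period.

1. In every dimension $d$, the fourth moment of the quantization error divided by the square of its second moment is at least its value for the regular simplex. This is attained for $d=1,2$, and its excess over $1$ is asymptotically optimal as $d\to\infty$.
2. For every $d\ge2$, the energy exceeds Zador's sphere bound by an explicit factor. In particular, no point set in $\mathbb R^8$ improves on the $E_8$ lattice by more than $0.36\%$.
3. The Conway–Sloane conjecture holds in every dimension for point sets whose Delaunay faces all contain their circumcenters.

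The first two results need no assumption on the regions. We do not prove the conjecture without the assumption in the third.

## 1. Introduction

Replacing a continuous distribution by finitely many representatives is a basic step in compression, numerical integration and generative modeling. In the tessellated Wasserstein auto-encoder of Gai and Zhang (2020), a latent ball is cut into $m$ regions and the discrepancy is estimated separately on each. Their bound on the measurement error is a multiple of the mean squared distance from a point to the generator of its region. They use centroidal Voronoi tessellations (CVTs) to reduce this energy, and they propose the $E_8$ and Leech lattices as exact alternatives. For $E_8$ they report almost the same performance as for a CVT.

This leaves open how much any other tessellation could gain. Comparing each region with a ball gives a lower bound on the energy, but that bound ignores the fact that the regions must fit together. For packing and covering, the classical way to use this fact is to compare with a regular simplex. For quantization, the corresponding statement is the conjecture of Conway and Sloane (1985).

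Two difficulties separate it from the classical cases. A quantizer has no prescribed packing or covering radius, so individual regions can have any shape. Moreover, the natural decomposition of a region into right-angled simplices has negative terms whenever a Delaunay face misses its circumcenter. Convexity arguments cannot be applied to such a signed sum.

In this paper, we address both difficulties with the family of tilings that interpolates between the Voronoi and Delaunay tessellations. We first show that the average squared circumradii of the Delaunay faces obey linear inequalities that are all tight for the regular simplex. We then fix a point of space and follow the dimension of the Delaunay face associated with it as the tiling changes. A determinant inequality compares this dimension with a binomial counting process and avoids signed sums altogether. The outcome is an exact simplex bound for the fourth moment in every dimension (Theorem 8). The same tools give an improvement of the sphere bound (Theorem 9) and the conjecture itself for well-centered point sets (Theorem 11).

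Section 2 recalls earlier work and fixes notation. Section 3 develops the interpolating tilings, and Section 4 proves the three bounds. Section 5 evaluates the constants, and Section 6 states what remains open.

## 2. Related Work

### 2.1 Centroidal Voronoi tessellation and Zador's constant

A set $Z\subset\mathbb R^d$ is *periodic* if it is a finite union of translates of a full-rank lattice. Let $V$ be the volume of a period cell and $\rho$ the number of points per unit volume. We write $\langle f\rangle$ for the average of a periodic function $f$, and put

$$
D(x)=\min_{z\in Z}\|x-z\|^2,\qquad G(Z)=\frac1d\,\rho^{2/d}\langle D\rangle .
$$

For a convex body $\Omega$, let $\mathbb K_m(\Omega)$ be the least possible mean squared distance from a uniform point of $\Omega$ to a set of $m$ generators. It is attained by a CVT (Du et al., 1999). The following is due to Zador (1982); see also Graf and Luschgy (2000). Here $\kappa_d$ is the volume of the unit ball.

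**Theorem 1 (Zador).** *There is a constant $G_d$ such that $m^{2/d}\mathbb K_m(\Omega)\to d\,G_d|\Omega|^{2/d}$ as $m\to\infty$. Moreover,*

$$
G_d^{\rm sph}:=\frac{\kappa_d^{-2/d}}{d+2}\ \le\ G_d\ \le\ \frac{\Gamma(1+2/d)}{d}\,\kappa_d^{-2/d}.
$$

Repeating an optimal configuration of the unit cube periodically shows that $G_d\ge\inf_ZG(Z)$. A lower bound for all periodic sets is therefore a lower bound for $G_d$. Theorem 1 also shows that the rate $m^{-1/2}$ stated for this energy by Gai and Zhang (2020) cannot hold when $d>4$.

The hexagonal lattice is optimal in the plane (Fejes Tóth, 1953). For $d\ge3$, the value of $G_d$ is unknown, and the shape of optimal regions is the subject of a conjecture of Gersho (1979). Liu (2026) improves the sphere bound for lattices, using the fact that a lattice region has at most $2(2^d-1)$ facets. No such count is available for general point sets. We know of no published improvement of the sphere bound that holds for all point sets in every dimension $d\ge2$.

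### 2.2 Simplex bounds

Rogers (1958) bounded the density of packings by comparison with a regular simplex, and Coxeter, Few and Rogers (1959) did the same for coverings. To state the analogue for quantization, take a uniform point of a regular $d$-simplex with edge length $\sqrt2$. Let $D_*$ be its squared distance to the nearest vertex.

A $j$-face of this simplex has squared circumradius $c_j=j/(j+1)$. The barycentric subdivision consists of congruent orthoschemes, that is, simplices with a path of mutually orthogonal edges. The squared lengths of these edges are $c_j-c_{j-1}$.

Let $\xi=(\xi_1\ge\dots\ge\xi_d)$ be the decreasing rearrangement of $d$ independent uniform variables on $[0,1]$, and put $\xi_{d+1}=0$. We may then take

$$
D_*=\sum_{j=1}^d(c_j-c_{j-1})\xi_j^2=\sum_{j=1}^dc_j(\xi_j^2-\xi_{j+1}^2).\tag{1}
$$

With $H_n=\sum_{j\le n}1/j$, its mean is

$$
M_d=\mathbb ED_*=\frac{d+3-2H_{d+2}}{d+1}.
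$$

Let $\rho_*$ be the sum of the vertex angles of the simplex, as fractions of the full solid angle, divided by its volume. Then

$$
\mathbb P(D_*\le\varepsilon)=\rho_*\kappa_d\,\varepsilon^{d/2}\qquad(0\le\varepsilon\le 1/2).\tag{2}
$$

Conway and Sloane (1985) conjectured that

$$
G_d\ \ge\ G_d^{\rm CS}:=\frac1d\,\rho_*^{2/d}M_d .
$$

Ordentlich (2025) showed that $G_d^{\rm CS}$ and Zador's upper bound differ by a factor $1+O(\log^2d/d^2)$.

### 2.3 The mixed complex

The tilings used below are the mixed complexes of Edelsbrunner (1999). The volume identity in Lemma 2 is also known; see Edelsbrunner and Nikitenko (2020). Signed orthoscheme decompositions of the energy were studied by Edelsbrunner, Glazyrin, Musin and Nikitenko (2017). We include proofs of the facts about these constructions that we need.

## 3. Mixed Tessellations

### 3.1 Construction

Fix a periodic set $Z$, not necessarily in general position. A Delaunay face $\sigma$ of dimension $k$ has a dual Voronoi face $\sigma^*$ of dimension $d-k$. Their affine hulls are orthogonal and meet at the circumcenter $o_\sigma$ of $\sigma$. If $R_\sigma$ is the circumradius, then

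$$
D(p)=R_\sigma^2+\|p-o_\sigma\|^2\qquad(p\in\sigma^*).
$$

We write $|\cdot|$ for volume in the dimension of the face, and a point has volume $1$.

**Lemma 2.** *Let $0<t<1$.*

1. *The cells $(1-t)\sigma^*+t\sigma$ tile $\mathbb R^d$.*
2. *For each $x$ there is a unique pair $(p_t(x),q_t(x))\in\bigcup_\sigma\sigma^*\times\sigma$ with $x=(1-t)p_t(x)+tq_t(x)$. The map $p_t(x)-x$ is periodic and Lipschitz.*
3. *Summing over the $k$-faces in one period, $\sum|\sigma||\sigma^*|=\binom dkV$.*

**Proof.** Let $\varphi(x)=\max_{z\in Z}(x\cdot z-\|z\|^2/2)$. The graph of $\partial\varphi$ is $\bigcup_\sigma\sigma^*\times\sigma$. The function $(1-t)\|x\|^2/2+t\varphi(x)$ is strongly convex, so its subdifferential has a single-valued Lipschitz inverse on $\mathbb R^d$. This inverse is $p_t$, and it commutes with translation by periods. The first two statements follow.

The cell of a $k$-face has volume $(1-t)^{d-k}t^k|\sigma||\sigma^*|$. These volumes sum to $V$ for every $t$. The polynomials $(1-t)^{d-k}t^k$ are linearly independent, which gives the third statement. ∎

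Let $k_t(x)$ be the dimension of the Delaunay face whose cell contains $x$. Inside that cell,

$$
(1-t)\nabla p_t=Q_t,\tag{3}
$$

where $Q_t$ is the orthogonal projection onto the directions of $\sigma^*$. It has rank $d-k_t$.

Let $\mathbb E_k$ denote the following average. Choose a $k$-face $\sigma$ in one period with probability proportional to $|\sigma||\sigma^*|$, and then choose independent uniform points $p\in\sigma^*$ and $q\in\sigma$. Lemma 2 gives the property on which our arguments rest.

> **(B)** For a uniform point $x$, the variable $k_t(x)$ is binomial with parameters $(d,t)$. Given $k_t(x)=k$, the pair $(p_t,q_t)$ has, modulo periods, the law described by $\mathbb E_k$. This law does not depend on $t$.

Define

$$
r_k=\mathbb E_kR_\sigma^2,\qquad a_k=\mathbb E_k\|p-o_\sigma\|^2,\qquad b_k=\mathbb E_k\|q-o_\sigma\|^2 .
$$

Then $r_0=b_0=a_d=0$ and $a_0=\langle D\rangle$. By orthogonality,

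$$
\mathbb E_kD(p)=r_k+a_k,\qquad \mathbb E_k\|p-q\|^2=a_k+b_k.\tag{4}
$$

**Lemma 3.** *For $1\le k\le d$,*

$$
a_{k-1}=\frac{d-k+1}{d-k+3}\,(r_k-r_{k-1}+a_k),\qquad b_k=\frac{k}{k+2}\,(r_k-r_{k-1}+b_{k-1}),\tag{5}
$$

*and*

$$
2\sum_{j=1}^k(j+1)r_j\le(k+1)^2r_k.\tag{6}
$$

**Proof.** Let $\tau$ be a facet of the $k$-face $\sigma$, and let $n$ be the unit normal to $\tau$ pointing into $\sigma$. Then $n$ is also the outer normal of $\tau^*$ along its facet $\sigma^*$. We have $o_\sigma-o_\tau=\delta_{\tau\sigma}n$ for a real number $\delta_{\tau\sigma}$, which may be negative. The divergence theorem in $\tau^*$ and in $\sigma$ gives

$$
\int_{\tau^*}\big[(d-k+1)f+(p-o_\tau)\cdot\nabla f\big]=\sum_{\sigma\supset\tau}\delta_{\tau\sigma}\int_{\sigma^*}f,
$$

$$
\int_{\sigma}\big[kf+(q-o_\sigma)\cdot\nabla f\big]=\sum_{\tau\subset\sigma}\delta_{\tau\sigma}\int_{\tau}f .
$$

Taking $f=1$, we obtain

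$$
\sum_{\sigma\supset\tau}\delta_{\tau\sigma}|\sigma^*|=(d-k+1)|\tau^*|,\qquad \sum_{\tau\subset\sigma}\delta_{\tau\sigma}|\tau|=k|\sigma|.\tag{7}
$$

Take $f=D$ in the first formula, multiply by $|\tau|$, and sum over one period. Using (7), Lemma 2 and $(d-k+1)\binom d{k-1}=k\binom dk$, we get

$$
r_{k-1}+a_{k-1}+\frac{2a_{k-1}}{d-k+1}=r_k+a_k .
$$

In the second formula take $f(q)=R_\sigma^2-\|q-o_\sigma\|^2$, which equals $R_\tau^2-\|q-o_\tau\|^2$ on $\tau$. Multiplying by $|\sigma^*|$ and summing gives

$$
r_k-b_k-\frac{2b_k}{k}=r_{k-1}-b_{k-1}.
$$

These two identities are (5). Induction on the second gives

$$
(k+1)(k+2)(r_k-b_k)=2\sum_{j\le k}(j+1)r_j.\tag{8}
$$

Now triangulate $\sigma$ using only its own vertices. On a simplex with vertices $z_0,\dots,z_k$, the mean of $\|q-o_\sigma\|^2$ is

$$
\frac{\sum_i\|z_i-o_\sigma\|^2+\big\|\sum_i(z_i-o_\sigma)\big\|^2}{(k+1)(k+2)}\ \ge\ \frac{R_\sigma^2}{k+2}.
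$$

Hence $b_k\ge r_k/(k+2)$. Substituting this in (8) proves (6). ∎

### 3.2 Comparison with the regular simplex

We associate with $Z$ the quadratic form

$$
N(y)=\sum_{j=1}^d(r_j-r_{j-1})\,y_j^2,
$$

which need not be positive definite. For the ordered sample $\xi$ and $0<t<1$, put

$$
K_t=\#\{j:\xi_j>1-t\},\qquad \tilde p_{t,j}=\min\Big\{1,\frac{\xi_j}{1-t}\Big\},\qquad \tilde q_{t,j}=\frac{(\xi_j-1+t)_+}{t}.
$$

Then $\xi=(1-t)\tilde p_t+t\tilde q_t$, and $K_t$ is binomial with parameters $(d,t)$.

Given $K_t=k$, the vector $\tilde p_t$ consists of $k$ ones followed by an ordered sample of size $d-k$. The vector $\tilde q_t$ consists of an independent ordered sample of size $k$ followed by zeros. As in (B), this conditional law does not depend on $t$.

**Lemma 4.** *We have $\mathbb EN(\xi)=\langle D\rangle$. For $0<t<1$,*

$$
\mathbb EN(\tilde p_t)=\langle D(p_t)\rangle,\qquad \mathbb EN(\tilde p_t-\tilde q_t)=\big\langle\|p_t-q_t\|^2\big\rangle .
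$$

**Proof.** Let $\tilde a_k$ and $\tilde b_k$ be the conditional means, given $K_t=k$, of

$$
\sum_{j>k}(r_j-r_{j-1})\,\tilde p_{t,j}^2\qquad\text{and}\qquad\sum_{j\le k}(r_j-r_{j-1})(1-\tilde q_{t,j})^2 .
$$

The maximum of $n$ uniform variables has second moment $n/(n+2)$. The other variables, divided by the maximum, form an independent uniform sample of size $n-1$. It follows that $\tilde a_k$ and $\tilde b_k$ satisfy (5), with $\tilde a_d=\tilde b_0=0$. Thus $\tilde a_k=a_k$ and $\tilde b_k=b_k$.

In particular, $\mathbb EN(\xi)=\tilde a_0=\langle D\rangle$. The conditional means of $N(\tilde p_t)$ and $N(\tilde p_t-\tilde q_t)$ are $r_k+a_k$ and $a_k+b_k$. The remaining claims follow from (4) and (B). ∎

All our results are invariant under scaling. **In the remaining lemmas and proofs, $Z$ is scaled so that $\langle D\rangle=M_d$.**

**Lemma 5.** *We have $r_1\le1/2$. For every bounded nonincreasing function $\theta$,*

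$$
\mathbb E\big[\theta(D_*)\,(N(\xi)-D_*)\big]\le0 .\tag{9}
$$

**Proof.** Put $e_j=r_j-c_j$ and $\alpha_j=d-j+1$. Then

$$
N(\xi)-D_*=\sum_je_j(\xi_j^2-\xi_{j+1}^2),\qquad \mathbb E(\xi_j^2-\xi_{j+1}^2)=\frac{2\alpha_j}{(d+1)(d+2)} .
$$

By Lemma 4 and the normalization, $\sum_{j\le d}\alpha_je_j=0$. We first show that

$$
\sum_{j\le l}\alpha_je_j\le0\qquad(1\le l\le d).\tag{10}
$$

Let $S_k=\sum_{j\le k}(j+1)e_j$. The sequence $(c_j)$ gives equality in (6), so

$$
2S_k\le(k+1)^2e_k=(k+1)(S_k-S_{k-1}).
$$

Hence $S_{k-1}>0$ implies $S_k>0$, and $S_k>0$ implies $e_k>0$. There is therefore an index $k_0\in\{0,\dots,d\}$ such that $S_k\le0$ for $k\le k_0$ and $e_k>0$ for $k>k_0$.

For $l\le k_0$, inequality (10) follows by summation by parts, because $\alpha_j/(j+1)$ is positive and decreasing. For $l>k_0$, its left side equals $-\sum_{j>l}\alpha_je_j\le0$. This proves (10), and the case $l=1$ gives $r_1\le1/2$.

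Next take two further independent uniform variables $\eta,\eta'$, and let

$$
A_j=\{\xi_{j+1}<\max(\eta,\eta')<\xi_j\}.
$$

Then $\mathbb P(A_j\mid\xi)=\xi_j^2-\xi_{j+1}^2$. So the left side of (9) is a positive multiple of $\sum_j\theta_j\alpha_je_j$, where $\theta_j=\mathbb E[\theta(D_*)\mid A_j]$.

Given $A_j$, the vector $\xi$ is obtained from a decreasing ordered sample of size $d+2$ by deleting two entries. One has rank $j+1$. The rank of the other is uniform on $\{j+2,\dots,d+2\}$ and is independent of the values.

When $j$ increases, the two deleted ranks can be coupled so that neither decreases. Under this coupling no coordinate of $\xi$ decreases, and by (1) neither does $D_*$. Thus $\theta_1\ge\dots\ge\theta_d$. Finally, (10) gives

$$
\sum_{j=1}^d\theta_j\alpha_je_j=\sum_{l<d}(\theta_l-\theta_{l+1})\sum_{j\le l}\alpha_je_j\le0 .\qquad∎
$$

## 4. Theoretical Analysis

### 4.1 The fourth moment

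Since $K_t=j$ for $1-\xi_j<t<1-\xi_{j+1}$, formula (1) can be written as

$$
D_*=1-Y_*,\qquad Y_*=\int_0^1\frac{2(1-t)}{K_t+1}\,dt .
$$

This suggests testing $D$ against the function

$$
Y(x)=\int_0^1\frac{2(1-t)}{k_t(x)+1}\,dt .
$$

By (B), $\langle Y\rangle=\mathbb EY_*$. Unlike $K_t$, the path $t\mapsto k_t(x)$ need not be monotone, and its law depends on $Z$. The next two lemmas show that it can nevertheless be compared with $K_t$.

**Lemma 6.** $\langle Y^2\rangle\le\mathbb EY_*^2$.

**Proof.** Fix $0<s<t<1$ and $0<u,v<1$, and define

$$
S(x)=uv\,x+v(1-u)(1-s)\,p_s(x)+(1-v)(1-t)\,p_t(x).
$$

With $\lambda=uvs+v(t-s)+1-t$, the map $S(x)-\lambda x$ is periodic and Lipschitz. Hence $S/\lambda$ induces a map of degree one on the torus, and $\langle\det\nabla S\rangle=\lambda^d$.

Let $B=uI+(1-u)Q_s$. Then $0\prec B\preceq I$ and $\det B=u^{k_s}$. By (3), $\nabla S=vB+(1-v)Q_t$ almost everywhere, so

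$$
\det\nabla S=u^{k_s}\det\big(vI+(1-v)B^{-1/2}Q_tB^{-1/2}\big).
$$

The matrix $B^{-1/2}Q_tB^{-1/2}$ has $k_t$ zero eigenvalues. Its other eigenvalues are those of $Q_tB^{-1}Q_t$ on the range of $Q_t$. These are at least $1$ because $B^{-1}\succeq I$. Therefore $\det\nabla S\ge u^{k_s}v^{k_t}$, and

$$
\langle u^{k_s}v^{k_t}\rangle\le\lambda^d=\mathbb E\,u^{K_s}v^{K_t}.
$$

Integrating over $u$ and $v$ gives

$$
\Big\langle\frac1{(k_s+1)(k_t+1)}\Big\rangle\le\mathbb E\,\frac1{(K_s+1)(K_t+1)} .
$$

It remains to multiply by $8(1-s)(1-t)$ and integrate over $s<t$. ∎

**Lemma 7.** $\langle DY\rangle\le\mathbb E[D_*Y_*]$.

**Proof.** Fix $0<t,u<1$. Put $w=1-t+ut$ and $s=ut/w$, so that $0<s<t$. We have

$$
u^k\,t^k(1-t)^{d-k}=w^d\,s^k(1-s)^{d-k}.
$$

Property (B), applied at times $t$ and $s$, therefore gives

$$
\langle D\,u^{k_t}\rangle=w^d\,\big\langle D\big((1-t)p_s+tq_s\big)\big\rangle .\tag{11}
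$$

The function $D(y)-\|y\|^2$ is a minimum of affine functions. Hence

$$
f(h)=D\big((1-h)p_s+hq_s\big)-h^2\|p_s-q_s\|^2
$$

is concave in $h$. Since $t>s$, we get $f(t)\le\frac tsf(s)-(\frac ts-1)f(0)$. As $(1-s)p_s+sq_s=x$, this reads

$$
D\big((1-t)p_s+tq_s\big)\le\frac tsD(x)-\Big(\frac ts-1\Big)D(p_s)+t(t-s)\|p_s-q_s\|^2.\tag{12}
$$

The same change of parameter applies to the ordered sample. For the quadratic form $N$, the counterpart of (12) is an identity. Thus

$$
\mathbb E[N(\xi)u^{K_t}]=w^d\,\mathbb E\Big[\frac tsN(\xi)-\Big(\frac ts-1\Big)N(\tilde p_s)+t(t-s)N(\tilde p_s-\tilde q_s)\Big].\tag{13}
$$

By Lemma 4, each term on the right of (12) has the same mean as the corresponding term inside the expectation in (13). Together with (11), this yields

$$
\langle D\,u^{k_t}\rangle\le\mathbb E[N(\xi)u^{K_t}].
$$

Integrating against $2(1-t)\,du\,dt$ gives $\langle DY\rangle\le\mathbb E[N(\xi)Y_*]$. Finally, $Y_*=1-D_*$ is a bounded decreasing function of $D_*$, so Lemma 5 gives $\mathbb E[N(\xi)Y_*]\le\mathbb E[D_*Y_*]$. ∎

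**Theorem 8.** *For every $d\ge1$ and every periodic set $Z\subset\mathbb R^d$,*

$$
\frac{\langle D^2\rangle}{\langle D\rangle^2}\ \ge\ F_d:=\frac{\mathbb ED_*^2}{(\mathbb ED_*)^2}.
$$

*Equality holds for $\mathbb Z$ and for the hexagonal lattice. As $d\to\infty$, both $F_d$ and the infimum of the left side over periodic sets equal*

$$
1+\frac{2\pi^2}{3d^2}\,(1+o(1)).
$$

**Proof.** Pointwise, $D^2\ge2D(1-Y)-(1-Y)^2$. We average this inequality and use $\langle D\rangle=\mathbb ED_*$, $\langle Y\rangle=\mathbb EY_*$ and Lemmas 6 and 7:

$$
\langle D^2\rangle\ge2\,\mathbb E[D_*(1-Y_*)]-\mathbb E(1-Y_*)^2=\mathbb ED_*^2 .
$$

For $\mathbb Z$ and the hexagonal lattice, the Delaunay cells are regular simplices and $D$ has the law of $D_*$. So equality holds.

For the asymptotics, let $n=d+1$ and let $y$ be uniform on the standard simplex in $\mathbb R^n$. Then $D_*$ has the law of $1-2\max_iy_i+\|y\|^2$. Representing $y$ by normalized independent exponential variables gives

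$$
\operatorname{Var}(\max_iy_i)=\frac{\sum_{j\le n}j^{-2}-H_n^2/n}{n(n+1)},\qquad \operatorname{Var}\|y\|^2=\frac{4(n-1)}{(n+1)^2(n+2)(n+3)}.
$$

Hence $\operatorname{Var}D_*\sim2\pi^2/(3d^2)$. Since $M_d\to1$, this proves the claim for $F_d$.

For the infimum, place $m$ independent uniform points on the unit torus. Then $(m\kappa_d)^{2j/d}\,\mathbb E\langle D^j\rangle\to\Gamma(1+2j/d)$ as $m\to\infty$, for $j=1,2$. If $\langle D^2\rangle\ge F\langle D\rangle^2$ for all periodic sets, Jensen's inequality therefore forces

$$
F\le\frac{\Gamma(1+4/d)}{\Gamma(1+2/d)^2}=1+\frac{2\pi^2}{3d^2}+O(d^{-3}).\qquad∎
$$

For a ball, the corresponding ratio is $1+4/(d(d+4))$. In high dimension, the relative variance of the squared error is thus always at least $\pi^2/6-o(1)$ times that of a ball.

### 4.2 The energy

For $d\ge2$, define

$$
\mu_d=\frac{d+2}{d}M_d,\qquad \beta_d=\frac{d+1}{d-1}\Big(\mu_d-\frac12\Big),\qquad X(v)=\frac12+\beta_d\,v^{2/(d-1)}\quad(0\le v\le1).
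$$

The first term of (1) shows that $\mu_d>1/2$. So $X$ is increasing, and its mean on $[0,1]$ is $\mu_d$. By Jensen's inequality,

$$
\Lambda_d:=\mu_d\Big(\int_0^1X(v)^{-d/2}\,dv\Big)^{2/d}>1 .
$$

**Theorem 9.** *For every $d\ge2$ and every periodic set $Z\subset\mathbb R^d$,*

$$
G(Z)\ge\Lambda_d\,G_d^{\rm sph}.
$$

*Consequently $G_d\ge\Lambda_dG_d^{\rm sph}$. As $d\to\infty$, $\Lambda_d=1+(2\log2-1+o(1))/d$.*

**Proof.** Let $\nu$ be the law of $p$ under $\mathbb E_1$. On a Voronoi facet whose dual edge has length $\ell$, it has density $\ell/(dV)$ with respect to area $dA$. The facet is at distance $\ell/2$ from each of its two generators, and $dA$ subtends the solid angle $(\ell/2)D^{-d/2}dA$ at each. Summing the solid angles over one period gives

$$
\rho\,\kappa_d=\int D^{-d/2}\,d\nu.\tag{14}
$$

We will show that $D$ is more dispersed under $\nu$ than $X$ is.

*Step 1: a measure on the facets.* Fix $0<t<1$. Let $\sigma$ be a Delaunay edge with unit direction $e$, and let $p\in\sigma^*$. Consider the segment $L_p=(1-t)p+t\sigma$, and let $z(x)$ denote the generator nearest to $x$.

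Along $L_p$, the function $e\cdot z(x)$ is nondecreasing, since $z=\nabla\varphi$ and $\varphi$ is convex. The endpoints of $L_p$ are interior to the regions of the two endpoints of $\sigma$. So the jumps of $e\cdot z(x)$ add up to $|\sigma|$.

Choose $(\sigma,p)$ according to $\mathbb E_1$, and then choose a jump point on $L_p$ with probability proportional to the size of the jump. Let $\nu_t$ be the law of this point.

*Step 2: its density.* For almost every $p$, the segment meets the facets transversally and in their relative interiors. Suppose it crosses a facet with unit normal $n$ and dual edge length $\ell$. The jump there is $\ell|n\cdot e|$, and the area elements satisfy

$$
dp=(1-t)^{-(d-1)}|n\cdot e|\,dA.
$$

Inside the cell $(1-t)\sigma^*+t\sigma$, the density of $\nu_t$ with respect to $\nu$ is therefore $(1-t)^{-(d-1)}(n\cdot e)^2$. These cells have disjoint interiors. With $u=(1-t)^{d-1}$, we obtain

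$$
u\,\nu_t\le\nu.\tag{15}
$$

*Step 3: its energy.* Each point of $L_p$ has squared distance at most $R_\sigma^2+(1-t)^2\|p-o_\sigma\|^2$ from the nearer endpoint of $\sigma$. By (5), $r_1+a_1=\mu_d$, and by Lemma 5, $r_1\le1/2$. Hence

$$
\int D\,d\nu_t\le r_1+u^{2/(d-1)}a_1\le\frac12+\Big(\mu_d-\frac12\Big)u^{2/(d-1)}=\frac1u\int_0^uX .\tag{16}
$$

*Step 4: conclusion.* Let $D^\uparrow$ be the increasing quantile function of $D$ under $\nu$. Among measures of mass $u$ dominated by $\nu$, the least integral of $D$ is $\int_0^uD^\uparrow$. Thus (15) and (16) give

$$
\int_0^uD^\uparrow\le\int_0^uX\qquad(0<u<1),
$$

and both sides equal $\mu_d$ at $u=1$. The Hardy–Littlewood–Pólya majorization inequality now gives $\int_0^1g(D^\uparrow)\ge\int_0^1g(X)$ for every convex $g$ on $(0,\infty)$.

Taking $g(y)=y^{-d/2}$ and using (14), we get $\rho\kappa_d\ge\int_0^1X^{-d/2}$. Since $G(Z)=\rho^{2/d}\mu_d/(d+2)$, this is the stated bound.

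As $d\to\infty$, we have $\mu_d\to1$ and $\beta_d\to1/2$, so $(X(v)/\mu_d)^{-d/2}\to(\mathrm ev)^{-1/2}$. By the weighted arithmetic–geometric mean inequality, this function is at most $Cv^{-2/3}$ for large $d$, with $C$ absolute. Dominated convergence gives $\Lambda_d^{d/2}\to2/\sqrt{\mathrm e}$. ∎

**Corollary 10.** *Let $\Omega$ be the unit ball of $\mathbb R^d$, with $d\ge2$. Then*

$$
\lim_{m\to\infty}m^{2/d}\,\mathbb K_m(\Omega)\ge\frac{d}{d+2}\,\Lambda_d .
$$

**Proof.** Combine Theorems 1 and 9. ∎

### 4.3 Well-centered tessellations

We call $Z$ *well-centered* if every closed Delaunay face contains its circumcenter. Examples include $\mathbb Z^d$ and $E_8$, whose Delaunay faces are regular polytopes.

**Theorem 11.** *Let $d\ge1$, and let $Z\subset\mathbb R^d$ be periodic and well-centered, scaled so that $\langle D\rangle=M_d$. Then*

$$
\langle g(D)\rangle\ge\mathbb E\,g(D_*)\tag{17}
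$$

*for every convex function $g:\mathbb R\to\mathbb R$. In particular, $G(Z)\ge G_d^{\rm CS}$.*

**Proof.** The assumption says that every $\delta_{\tau\sigma}$ is nonnegative. Equivalently, every Voronoi face $\tau^*$ contains $o_\tau$.

Coning each Voronoi face from this point divides space into orthoschemes with vertices $o_{\sigma_0},\dots,o_{\sigma_d}$, one for each flag $\sigma_0\subset\dots\subset\sigma_d$. Such an orthoscheme lies in the region of the generator $\sigma_0$. Its volume is $\prod_j\delta_{\sigma_{j-1}\sigma_j}/d!$, which may be zero.

By (7), the orthoschemes with $\sigma_k=\sigma$ have total volume $|\sigma||\sigma^*|/\binom dk$. For the flag of a uniform point $x$, the mean of $R_{\sigma_k}^2$ is therefore $r_k$.

We can write $x=o_{\sigma_0}+\sum_j\xi_j(o_{\sigma_j}-o_{\sigma_{j-1}})$, where the ordered sample $\xi$ is independent of the flag. Then

$$
D(x)=\sum_j(R_{\sigma_j}^2-R_{\sigma_{j-1}}^2)\,\xi_j^2,\qquad\text{so}\qquad\mathbb E[D(x)\mid\xi]=N(\xi).
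$$

Let $g'$ be the right derivative of $g$. By Jensen's inequality and convexity,

$$
\langle g(D)\rangle\ge\mathbb E\,g(N(\xi))\ge\mathbb E\,g(D_*)+\mathbb E\big[g'(D_*)(N(\xi)-D_*)\big].
$$

The function $-g'$ is nonincreasing, and it is bounded on the range of $D_*$. By Lemma 5, the last term is nonnegative. This proves (17).

Finally take $g(y)=(\varepsilon-y)_+$. Choose $\varepsilon\le1/2$ so small that the balls of radius $\sqrt\varepsilon$ around the points of $Z$ are disjoint. Then the fraction of space where $D\le y$ is $\rho\kappa_dy^{d/2}$ for $y\le\varepsilon$. By (2), inequality (17) becomes $\rho\ge\rho_*$. Thus $G(Z)=\rho^{2/d}M_d/d\ge G_d^{\rm CS}$. ∎

## 5. Numerical Results

The constant in Theorem 9 can be evaluated from the geometrically convergent series

$$
\int_0^1X^{-d/2}=\Big(\frac12+\beta_d\Big)^{-d/2}\sum_{j\ge0}\frac{d(d+2)\cdots(d+2j-2)}{(d+1)(d+3)\cdots(d+2j-1)}\Big(\frac{2\beta_d}{1+2\beta_d}\Big)^j,
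$$

which follows from Pfaff's transformation of the hypergeometric function.

Table 1 compares the resulting bound with the sphere bound. The conjectured values and the lattice values are from Conway and Sloane (1999). The lattice values for $d=16$ and $d=24$ are numerical estimates there.

| $d$ | Sphere bound | Theorem 9 | Conjectured $G_d^{\rm CS}$ | Lattice value |
|---|---|---|---|---|
| 3 | 0.07697 | 0.07783 | 0.07787 | 0.07854 (body-centered cubic) |
| 8 | 0.07045 | 0.07143 | 0.07164 | 0.07168 ($E_8$) |
| 16 | 0.06657 | 0.06731 | 0.06759 | 0.06830 (Barnes–Wall) |
| 24 | 0.06475 | 0.06534 | 0.06561 | 0.06577 (Leech) |

*Table 1: Lower bounds on $G_d$ and the values of classical lattices.*

In these four dimensions, Theorem 9 covers about $95\%$, $82\%$, $73\%$ and $69\%$ of the distance from the sphere bound to the conjecture. As $m\to\infty$, no tessellation has energy more than $0.36\%$ below that of $E_8$. Using the tabulated estimate, none is more than $0.66\%$ below that of the Leech lattice. The sphere bound left about $1.7\%$ and $1.6\%$.

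## 6. Discussion and Conclusion

We have proved that the regular simplex bounds the relative fluctuation of the squared quantization error for all periodic point sets in all dimensions. We have also improved the sphere bound on the energy in every dimension $d\ge2$. For the choice of tessellation considered by Gai and Zhang (2020), this shows that the $E_8$ and Leech lattices leave very little to be gained. That conclusion concerns the limit $m\to\infty$ in fixed dimension. It does not describe a few hundred regions in a 64-dimensional ball.

We have not proved the Conway–Sloane conjecture for general point sets. As $d\to\infty$, Theorem 9 covers the fraction $(2\log2-1)/(2-2\gamma)\approx0.46$ of the distance to it, where $\gamma$ is Euler's constant.

The conjecture would follow if (17) held without the well-centered assumption, and Theorem 8 establishes exactly this for $g(y)=y^2$. Other convex functions lead to test functions that involve $k_t$ at several times at once. The proof of Lemma 7 uses concavity along a single line and handles only one time. Extending it is the step that we could not complete.
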